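# Joint Source-Channel Coding on a Multiple Access Channel with Side Information: A Proof by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rajesh, Sharma and Varshneya gave sufficient conditions for sending correlated sources over a multiple access channel (MAC) with side information at the encoders and the decoder. We give a short proof of their theorem which uses only the union bound, the law of large numbers and a count of the integers below a real number. It covers any number of users, input cost constraints, and discrete or continuous alphabets (with densities, as in the original). The probability of excess distortion vanishes for every distortion measure. The expected distortion constraints are met whenever the measure is at most an integrable function of the source plus a finite function of its estimate. This includes all bounded measures, and squared error for sources of finite variance. An example shows that the weaker hypothesis on unbounded measures in the original statement is not sufficient.

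## I. Introduction and Survey

We revisit the main theorem of Rajesh, Sharma and Varshneya [1] on lossy transmission of dependent sources over a MAC. In their scheme each user quantizes its observation and sends a channel word attached to the quantized word. The receiver recovers the quantized words jointly, with the help of its side information.

The analysis has two difficulties. First, the users choose their codewords separately, yet the chosen words must behave like a sample from a prescribed joint distribution. This is traditionally the job of a Markov lemma. Second, a chosen index depends on the whole codebook, so the competing codewords are not independent of the channel output.

We first recall how these difficulties have been handled. The lossless problem is due to Cover, El Gamal and Salehi [2]. The proof in [1] appeals to a Markov lemma and does not address the second difficulty. Lapidoth and Tinguely [3] deal with it geometrically in the Gaussian case. Minero, Lim and Kim [4] treat finite alphabets by adding to the usual typicality lemmas a lemma on the conditional law of the unselected codewords. They reach Gaussian models by discretization. Güler, Gündüz and Yener [5] add decoder side information to this analysis.

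Several later methods dispense with the Markov lemma. Random binning [6] and the likelihood encoder [7] approximate the law induced by the code in total variation. The shortest arguments we know for problems of this type are the following two.

- Yassaee, Aref and Gohari [8] randomize both the encoders and the decoder, and apply a multivariate Jensen inequality to the product of their normalized likelihoods. They treat distributed lossy compression and lossless transmission over a MAC.
- Li and Anantharam [9] sample the codeword exactly from a Poisson process, and control the other points by their Poisson matching lemma. Liu and Li [10] extend this to finite alphabet networks through a further refinement lemma.

The contribution of this paper is a proof in which the selected codeword is never analysed. An encoder regards its $m$th codeword as eligible if that word's likelihood ratio is at least $m/K$, where $K$ is a constant. There are at most $K$ eligible words on average, and there is at least one except with probability at most $e^{1-K}$. We take a union bound over *all* choices that the $M$ encoders could make. This costs a factor $K^M$, which does not grow with the block length, and it removes both difficulties at once. We need no Markov lemma, approximation of distributions, point process, convexity argument or discretization, and we never condition on a selected index. Given the codebooks, all the maps are deterministic. The factor $K^M$ is the price of this simplicity, and we claim no improvement at finite block lengths.

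The selection rule has close relatives. Choosing an index from an infinite iid list goes back at least to Harsha et al. [11]. The Poisson functional representation of Li and El Gamal [12] compares likelihood ratios with Poisson arrival times. Flamich's sampler [13] takes the first arrival below a function of the likelihood ratio. We replace the arrival times by the integers and give up exact sampling. Lemma 1(b) below is the resulting elementary counterpart of the Mecke formula [14]. The threshold test at the decoder is the usual information spectrum test [15], [16].

Section II states the theorem and shows why its hypothesis on unbounded distortion measures has to be corrected. Section III lists some special cases and Section IV concludes. The proof is in Appendix A. Appendix B verifies our assumptions in the common situations.

## II. Transmission of Correlated Sources over a MAC

The sequence $(U_{1j},U_{2j},Z_{1j},Z_{2j},Z_j)$, $j\ge1$, is iid. Encoder $i$ observes $n$ samples of $S_i=(U_i,Z_i)$ and produces $n$ inputs to a memoryless channel $p(y|x_1,x_2)$. From $Y^n$ and $Z^n$ the decoder forms estimates $\hat U_1^n,\hat U_2^n$. For a distortion measure $d_i\ge 0$, put

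$$\bar d_i=\frac1n\sum_{j=1}^n d_i(U_{ij},\hat U_{ij}).$$

All alphabets are standard Borel, all functions are measurable, and logarithms are to base 2.

*Definition:* The distortions $D_i<\infty$ are *achievable* if, for every $\epsilon>0$ and all large $n$, some code has $E[\bar d_i]\le D_i+\epsilon$ for every $i$.

The theorem involves auxiliary random variables $W_i$ and the following two assumptions.

**(H1)** The channel has a density $p(y|x_1,x_2)$ with respect to a $\sigma$-finite measure. The law of $W_i$ given $S_i$ is almost surely absolutely continuous with respect to the law of $W_i$.

**(H2)** There are non-negative functions $a_i,b_i$, with $E[a_i(U_i)]<\infty$ and $b_i$ finite valued, such that $d_i(u,\hat u)\le a_i(u)+b_i(\hat u)$.

Assumption (H1) holds in the setting of [1], where the variables are discrete or have densities. Assumption (H2) holds for bounded measures, and for squared error when $E[U_i^2]<\infty$. See Appendix B.

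**Theorem 1.** *Assume (H1). Let $(W_1,W_2,X_1,X_2)$ be such that the joint law is*

$$p(u_1,u_2,z_1,z_2,z)\,p(w_1|u_1,z_1)\,p(w_2|u_2,z_2)\,p(x_1|w_1)\,p(x_2|w_2)\,p(y|x_1,x_2).$$

*Suppose that some functions $f_i$ satisfy $E[d_i(U_i,f_i(W_1,W_2,Z))]\le D_i$, and that*

$$\begin{aligned}
I(U_1,Z_1;W_1|W_2,Z)&<I(X_1;Y|X_2,W_2,Z),\\
I(U_2,Z_2;W_2|W_1,Z)&<I(X_2;Y|X_1,W_1,Z),\\
I(U_1,U_2,Z_1,Z_2;W_1,W_2|Z)&<I(X_1,X_2;Y|Z).
\end{aligned}\tag{1}$$

*Then the following hold.*

*(i) For every $\epsilon>0$ there are codes with $P(\bar d_i>D_i+\epsilon\text{ for some }i)\to0$ as $n\to\infty$.*

*(ii) Under (H2), the distortions $D_i$ are achievable.*

*(iii) Suppose also that $E[g_i(X_i)]\le\alpha_i<\infty$ for cost functions $g_i\ge0$, and that $E[d_i(U_i,u_i^*)]<\infty$ for some letters $u_i^*$. (The latter is automatic under (H2).) Then the codes in (i) and (ii) can be chosen so that every transmitted word satisfies $\frac1n\sum_j g_i(x_{ij})\le\alpha_i$.*

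*Proof:* See Appendix A. ∎

This is Theorem 1 of [1] with one change. There, achievability is asserted for an unbounded measure as soon as a letter $u_i^*$ with $E[d_i(U_i,u_i^*)]<\infty$ exists. Section II-B shows that this assertion is false, so we use (H2) in part (ii). Parts (i) and (iii) give the excess distortion form of the theorem under the original hypothesis.

### A. Extension to multiple sources

Let there be $M$ users. For $A\subseteq\{1,\dots,M\}$ write $W_A=(W_i,\ i\in A)$, and let $W$ denote the whole tuple. The same notation is used for the other variables.

**Theorem 2.** *Assume (H1) for the $M$ users, and let the joint law be*

$$p(s,z)\prod_{i=1}^M p(w_i|s_i)\,p(x_i|w_i)\ \cdot\ p(y|x).$$

*Suppose that $E[d_i(U_i,f_i(W,Z))]\le D_i$ for every $i$, and that*

$$I(S_A;W_A|W_{A^c},Z)<I(X_A;Y|X_{A^c},W_{A^c},Z)\quad\text{for all nonempty }A.\tag{2}$$

*Then statements (i)–(iii) of Theorem 1 hold.*

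The proof in Appendix A is written for general $M$, since this takes no extra work.

### B. Example

We show that a single letter $u_i^*$ cannot take the place of (H2). There is no side information, and the two users have independent copies of the following source and channel.

The source has $P(U=k)=2^{-k}$ for $k\ge1$, so $H(U)=2$ bits. The distortion measure is

$$d(u,\hat u)=\begin{cases}0,&\hat u=u,\\ 1,&\hat u=1\ne u,\\ 2^u,&\text{otherwise.}\end{cases}$$

Thus $E[d(U,1)]=1/2$, while $E[d(U,\hat u)]=\infty$ for every $\hat u\ne1$. The channel has 16 input letters. It reproduces its input with probability $0.9$, and otherwise puts out a uniformly chosen letter.

Take $W_i=U_i$, and take $X_i$ uniform and independent of $W_i$. Then $I(X_i;Y_i)\ge 4-(1+0.4)>2$. Hence (1) holds with $D_1=D_2=0$, and $u_i^*=1$ meets the hypothesis of [1].

Now consider any code. Whatever the sources emit, each channel output block has probability at least $160^{-2n}$. If the decoder ever puts a letter $\hat u\neq1$ in its estimate of $U_i^n$, then

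$$E[\bar d_i]\ge n^{-1}160^{-2n}E[d(U,\hat u)]=\infty.$$

If it never does, then $E[\bar d_i]=1/2$. So $(0,0)$ is not achievable.

The argument in [1] has the decoder fall back on $u_i^*$ when the decoded words are not distortion typical with the source. The decoder cannot test this, because it does not see the source. That unbounded measures need care over noisy channels is classical for a single user; see [17, Ch. 9].

## III. Special Cases

### A. Lossless transmission

For discrete sources take $W_i=U_i$. Under (H1) and (2), Lemma 2 in Appendix A shows that the block error probability tends to zero. With two users and no side information, this gives the conditions of [2].

### B. Gaussian sources over a Gaussian MAC

Let $W_i$ be $U_i$ plus independent Gaussian noise, and let $X_i$ be a multiple of $W_i$. This is allowed because $p(x_i|w_i)$ need not have a density. When (1) holds, parts (ii) and (iii) apply directly to squared error and power constraints.

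### C. Hybrid coding

Let $V_i$ be an auxiliary variable generated from $S_i$, and let the channel input be $x_i(V_i,S_i)$. Assume (H1) with $V_i$ in place of $W_i$. The proof of Lemma 2 conditions on the sources, so it is unchanged if $p(y|v)$ is replaced by $p(y|v,s)$. The codewords are therefore recovered whenever

$$I(S_A;V_A|V_{A^c},Z)<I(V_A;Y|V_{A^c},Z)\quad\text{for all nonempty }A.$$

For two users and finite alphabets this yields [5, Theorem 1].

## IV. Conclusions

When each encoder has only a bounded expected number of eligible codewords, all of them can be examined at once. This reduces the coding theorem of [1] to a computation of first moments, for discrete alphabets and for continuous alphabets with densities. For expected distortion, the original hypothesis on unbounded measures must be strengthened, and (H2) is sufficient.

## Appendix A: Proof of Theorems 1 and 2

We begin with the counting lemma. Let $C_i(m)$, for $1\le i\le M$ and $m\ge1$, be independent, with $C_i(m)$ having law $\mu_i$. For a function $h\ge0$ define the list

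$$L_i(h)=\{m\ge1:\ m\le h(C_i(m))\}.$$

**Lemma 1.** *(a) $P(L_i(h)=\emptyset)\le\exp\left(1-\int h\,d\mu_i\right)$.*

*(b) Fix $i_1,\dots,i_k$, with repetitions allowed, and functions $h_1,\dots,h_k,\varphi\ge0$. Then*

$$E\sum\varphi\big(C_{i_1}(m_1),\dots,C_{i_k}(m_k)\big)\le\int\varphi(c_1,\dots,c_k)\prod_{l=1}^k h_l(c_l)\,\mu_{i_l}(dc_l),$$

*where the sum runs over all $m_l\in L_{i_l}(h_l)$ for which the pairs $(i_l,m_l)$ are distinct.*

*Proof:* The number of positive integers $m\le t$ lies between $t-1$ and $t$. By independence and $1-x\le e^{-x}$, the probability in (a) is at most

$$\exp\Big(-\sum_m\mu_i\{h\ge m\}\Big)\le\exp\Big(-\int(h-1)\,d\mu_i\Big).$$

In (b), distinct entries are independent. A fixed $(m_1,\dots,m_k)$ therefore contributes

$$\int\varphi\prod_l\mathbf 1\{m_l\le h_l(c_l)\}\,\mu_{i_l}(dc_l).$$

Sum these integrals over all $(m_1,\dots,m_k)$, distinct or not. ∎

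Put $V_i=(W_i,X_i)$, and write $p(y|v)$ for $p(y|x)$. Bold letters denote blocks of length $n$. The *nominal law* of $(\mathbf S,\mathbf Z,\mathbf V,\mathbf Y)$ is that of $n$ independent copies of $(S,Z,V,Y)$. The next lemma is the whole coding argument.

**Lemma 2.** *Assume (H1) and (2). Let $F_n$ be any sets whose nominal probability tends to 1. Then there are encoders $\mathbf s_i\mapsto\mathbf v_i=(\mathbf w_i,\mathbf x_i)$ and decoders $(\mathbf y,\mathbf z)\mapsto\hat{\mathbf v}$ such that, when the words $\mathbf x_i$ are transmitted,*

$$P\big(\hat{\mathbf V}\ne\mathbf V\ \text{ or }\ (\mathbf S,\mathbf Z,\mathbf V,\mathbf Y)\notin F_n\big)\to0.$$

*Proof:* We use $q$ for conditional densities of the $V_i$ with respect to the product of their marginal laws. In the discrete case, for instance, $q(v_i|s_i)=P(v_i|s_i)/P(v_i)$. These densities exist by (H1), and we set them to zero where they are undefined. Densities of blocks are products of single letter densities. The symbol $d\mathbf v_i$ denotes integration against the nominal law of $\mathbf V_i$, and $d\mathbf y$ against the reference measure of the channel.

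Each $X_i$ is generated from $W_i$ alone, and $Y$ from $X$ alone. So (2) says that

$$\Delta_A:=I(V_A;Y|V_{A^c},Z)-I(S_A;V_A|V_{A^c},Z)>0,$$

with the subtracted term finite. In particular $I_i:=I(S_i;V_i|Z)\le I(S;V|Z)<\infty$. Given $(S_A,V_{A^c},Z)$, the density of $V_A$ is $\prod_{i\in A}q(v_i|s_i)$. Taking expected logarithms in the identity

$$\frac{q(v_A|v_{A^c},y,z)}{\prod_{i\in A}q(v_i|z)}=\frac{q(v_A|v_{A^c},y,z)}{q(v_A|v_{A^c},z)}\cdot\frac{q(v_A|v_{A^c},z)}{\prod_{i\in A}q(v_i|s_i)}\cdot\prod_{i\in A}\frac{q(v_i|s_i)}{q(v_i|z)}$$

shows that the logarithm of the left side has mean $\Delta_A+\sum_{i\in A}I_i$, possibly $+\infty$.

Fix $K\ge1$, and fix $\delta>0$ with $(M+1)\delta<\min_A\Delta_A$. Put $N_i=2^{n(I_i+\delta)}$. Let $T$ be the set of $(\mathbf v,\mathbf y,\mathbf z)$ satisfying

$$q(\mathbf v_A|\mathbf v_{A^c},\mathbf y,\mathbf z)\ge2^{n\delta}\prod_{i\in A}N_i\,q(\mathbf v_i|\mathbf z)\quad\text{for all nonempty }A.\tag{3}$$

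Let $G$ be the set of $(\mathbf s,\mathbf z,\mathbf v,\mathbf y)\in F_n$ that satisfy (3) and

$$K\,q(\mathbf v_i|\mathbf s_i)\le N_i\,q(\mathbf v_i|\mathbf z)\quad\text{for all }i.\tag{4}$$

By the law of large numbers, the nominal probability $\pi_n$ of the complement of $G$ tends to zero.

*Codebook generation:* Draw all words $C_i(m)$, $m\ge1$, independently of each other and of the sources, with $C_i(m)$ following the nominal law of $\mathbf V_i$. For a tuple $m$ of indices write $C(m)=(C_1(m_1),\dots,C_M(m_M))$.

*Encoding:* Encoder $i$ forms the list $\mathcal L_i=L_i\big(Kq(\cdot|\mathbf s_i)\big)$. Let $J_i$ be its least element, or 1 if the list is empty. The encoder sets $\mathbf v_i=C_i(J_i)$.

*Decoding:* The decoder forms the lists $\mathcal L_i'=L_i\big(N_iq(\cdot|\mathbf z)\big)$. It accepts a tuple $m\in\prod_i\mathcal L_i'$ if $(C(m),\mathbf y,\mathbf z)\in T$. If exactly one tuple $m$ is accepted, it puts out $C(m)$. Otherwise it puts out $C(1,\dots,1)$.

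We bound the probabilities of three kinds of events. In each case we first fix $(\mathbf s,\mathbf z)$, which are independent of the codebooks. Given also the codebooks, $\mathbf Y$ has density $p(\mathbf y|C(J))$.

**E1** Some $\mathcal L_i$ is empty. By Lemma 1(a), $P(\mathbf{E1})\le Me^{1-K}$.

**E2** No $\mathcal L_i$ is empty, and $(\mathbf S,\mathbf Z,C(J),\mathbf Y)\notin G$. Put

$$\varphi(\mathbf v)=\int\mathbf 1\{(\mathbf s,\mathbf z,\mathbf v,\mathbf y)\notin G\}\,p(\mathbf y|\mathbf v)\,d\mathbf y.$$

On this event $J$ is one of the tuples in $\mathcal L=\prod_i\mathcal L_i$. Hence Lemma 1(b) gives

$$P(\mathbf{E2}\,|\,\mathbf s,\mathbf z)\le E\sum_{m\in\mathcal L}\varphi(C(m))\le K^M\int\varphi(\mathbf v)\prod_iq(\mathbf v_i|\mathbf s_i)\,d\mathbf v.$$

Averaging over $(\mathbf s,\mathbf z)$, we get $P(\mathbf{E2})\le K^M\pi_n$.

**E3**$(A)$ No $\mathcal L_i$ is empty, and some accepted tuple differs from $J$ exactly in the coordinates of the nonempty set $A$. Put

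$$\psi(\mathbf v,\mathbf v_A')=\int\mathbf 1_T(\mathbf v_A',\mathbf v_{A^c},\mathbf y,\mathbf z)\,p(\mathbf y|\mathbf v)\,d\mathbf y.$$

Sum over all $m\in\mathcal L$, and over all $m_i'\in\mathcal L_i'\setminus\{m_i\}$ for $i\in A$. The codebook entries involved are distinct, so Lemma 1(b) gives

$$\begin{aligned}
P(\mathbf{E3}(A)\,|\,\mathbf s,\mathbf z)&\le E\sum_{m}\sum_{m_A'}\psi\big(C(m),C_A(m_A')\big)\\
&\le K^M\iint\Big[\int\mathbf 1_T(\mathbf v_A',\mathbf v_{A^c},\mathbf y,\mathbf z)\prod_{i\in A}N_iq(\mathbf v_i'|\mathbf z)\,d\mathbf v_A'\Big]\,p(\mathbf y|\mathbf v)\prod_iq(\mathbf v_i|\mathbf s_i)\,d\mathbf y\,d\mathbf v .
\end{aligned}$$

By (3), the bracket is at most

$$2^{-n\delta}\int q(\mathbf v_A'|\mathbf v_{A^c},\mathbf y,\mathbf z)\,d\mathbf v_A'\le2^{-n\delta}.$$

Therefore $P(\mathbf{E3}(A))\le K^M2^{-n\delta}$.

Suppose that none of these events occurs. Then $(\mathbf S,\mathbf Z,C(J),\mathbf Y)\in G\subseteq F_n$. By (4) each $J_i$ belongs to $\mathcal L_i'$, and by (3) the tuple $J$ is accepted. No other tuple is accepted, so the decoder is correct. The probability in the lemma, averaged over the codebooks, is thus at most

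$$Me^{1-K}+K^M\big(\pi_n+2^M2^{-n\delta}\big).$$

Some realization of the codebooks does at least as well. Let $n\to\infty$ and then $K\to\infty$. ∎

The remaining steps are routine.

*Proof of (i):* Apply Lemma 2 with $F_n$ defined by

$$\frac1n\sum_jd_i\big(u_{ij},f_i(w_j,z_j)\big)\le D_i+\epsilon\quad\text{for all }i,$$

and let the decoder put out $f_i(\hat w_j,z_j)$ at time $j$. The nominal probability of $F_n$ tends to 1 by the law of large numbers. For bounded measures this already proves (ii).

*Proof of (ii):* Fix any letter $u_i^*$. By (H2), $E[d_i(U_i,u_i^*)]<\infty$. Replace $f_i$ by $u_i^*$ wherever $b_i(f_i)>c$. For a large enough $c\ge\max_ib_i(u_i^*)$, dominated convergence shows that the new functions have expected distortions at most $D_i+\epsilon$.

Use the codes of (i) for the new functions, so that $\eta_n=P(\bar d_i>D_i+2\epsilon\text{ for some }i)\to0$. Every letter that the decoder can put out has $b_i\le c$. Hence, for every $t>0$,

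$$d_i(U_{ij},\hat U_{ij})\le c+t+(a_i(U_{ij})-t)^+.$$

It follows that

$$E[\bar d_i]\le D_i+2\epsilon+(c+t)\eta_n+E\big[(a_i(U_i)-t)^+\big].$$

Let $n\to\infty$ and then $t\to\infty$. Since $\epsilon$ is arbitrary, (ii) follows.

*Proof of (iii):* If some input letter has cost below $\alpha_i$, call it $x_i^*$. Otherwise $g_i(X_i)=\alpha_i$ almost surely, and we take for $x_i^*$ a letter of cost $\alpha_i$. Put $\gamma_i=\alpha_i-g_i(x_i^*)\ge0$.

Use the codes above with length $k=\lfloor n/(1+\epsilon)\rfloor$, adding to the definition of $F_k$ the conditions

$$\frac1k\sum_{j\le k}g_i(x_{ij})\le\alpha_i+\epsilon\gamma_i.$$

In both cases the nominal probability of $F_k$ still tends to 1. An encoder whose word violates its condition sends $x_i^*$ throughout instead. This affects only outcomes already counted as errors in Lemma 2.

In the last $n-k$ positions, encoder $i$ sends $x_i^*$ and the decoder puts out $u_i^*$. The total cost is at most

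$$k(\alpha_i+\epsilon\gamma_i)+(n-k)(\alpha_i-\gamma_i)\le n\alpha_i.$$

The contribution of these last positions to $\bar d_i$ converges, in mean and in probability, to $\frac{\epsilon}{1+\epsilon}E[d_i(U_i,u_i^*)]$. This can be made arbitrarily small. ∎

## Appendix B: Verification of (H1) and (H2)

*Assumption (H1):* The condition on $W_i$ holds if $W_i$ is discrete, or more generally if $p(w_i|s_i)$ is a density with respect to a fixed $\sigma$-finite measure. It also holds if $I(S_i;W_i)<\infty$.

When $(S_i,Z)$ has a joint density, the condition follows from (2) with no assumption on $W_i$. Indeed, (2) gives $I(S_i;W_i|Z)<\infty$, so $P_{W_i|S_i=s}\ll P_{W_i|Z=z}$ for almost every $(s,z)$. The joint density gives $P_{S_i|Z=z}\ll P_{S_i}$ for almost every $z$. Passing both of these laws through $p(w_i|s_i)$ gives $P_{W_i|Z=z}\ll P_{W_i}$.

*Assumption (H2):* For a bounded measure take $a_i$ constant and $b_i=0$. For squared error take $a_i(u)=2u^2$ and $b_i(\hat u)=2\hat u^2$.

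For a countable reproduction alphabet $\{\hat u_1,\hat u_2,\dots\}$, (H2) is equivalent to $E[d_i(U_i,\hat u_k)]<\infty$ for every $k$. Necessity is clear. For sufficiency, choose $b_i(\hat u_k)$ so large that

$$E\big[(d_i(U_i,\hat u_k)-b_i(\hat u_k))^+\big]\le2^{-k},$$

and put $a_i(u)=\sum_k(d_i(u,\hat u_k)-b_i(\hat u_k))^+$.

## References

[1] R. Rajesh, V. Sharma and V. K. Varshneya, "Joint source-channel coding on a multiple access channel with side information," arXiv:0904.4006, 2009.

[2] T. M. Cover, A. El Gamal and M. Salehi, "Multiple access channels with arbitrarily correlated sources," *IEEE Trans. Inf. Theory*, vol. 26, 1980.

[3] A. Lapidoth and S. Tinguely, "Sending a bivariate Gaussian over a Gaussian MAC," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[4] P. Minero, S. H. Lim and Y.-H. Kim, "Hybrid coding: An interface for joint source-channel coding and network communication," arXiv:1306.0530, 2013.

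[5] B. Güler, D. Gündüz and A. Yener, "Lossy coding of correlated sources over a multiple access channel: Necessary conditions and separation results," arXiv:1612.05225, 2016.

[6] M. H. Yassaee, M. R. Aref and A. Gohari, "Achievability proof via output statistics of random binning," arXiv:1203.0730, 2012.

[7] E. C. Song, P. Cuff and H. V. Poor, "The likelihood encoder for lossy compression," arXiv:1408.4522, 2014.

[8] M. H. Yassaee, M. R. Aref and A. Gohari, "A technique for deriving one-shot achievability results in network information theory," arXiv:1303.0696, 2013.

[9] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," arXiv:1812.03616, 2018.

[10] Y. Liu and C. T. Li, "One-shot coding over general noisy networks," arXiv:2402.06021, 2024.

[11] P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan, "The communication complexity of correlation," in *Proc. IEEE Conf. Computational Complexity*, 2007.

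[12] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[13] G. Flamich, "Greedy Poisson rejection sampling," arXiv:2305.15313, 2023.

[14] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017, Ch. 4.

[15] T. S. Han, "An information-spectrum approach to capacity theorems for the general multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[16] S. Verdú, "Non-asymptotic achievability bounds in multiuser information theory," in *Proc. Allerton Conf.*, 2012.

[17] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.
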